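\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\bf Residual Bootstraps for Dependent Quantile Regression Are Valid Only at the Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A residual bootstrap holds the regressors fixed and builds new errors from the residuals. We ask whether such a bootstrap can be robust to serial dependence in fixed effects quantile regression, allowing any rule that resamples a nonvanishing share of the signs. The answer is yes at the median and no at every other quantile. The loss has an exact size. A bootstrap that fully resamples the signs can guarantee the share $\min(\tau,1-\tau)/\max(\tau,1-\tau)$ of the covariance due to serial dependence, and no more. A new wild bootstrap attains this bound, and two runs of it give consistent standard errors at every quantile. Schemes that multiply absolute residuals by one weight per cell guarantee no positive share. In particular, the partitioned wild bootstrap is not consistent under its stated assumptions.
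\end{abstract}

\section{Introduction}

Inference for the quantile regression (QR) estimator of Koenker and Bassett (1978) often relies on resampling, because its covariance matrix involves an unknown conditional density. Panel data add a second nuisance parameter. The fixed effects (FE-QR) estimator of Koenker (2004) is asymptotically normal in long panels (Kato, Galvao, and Montes-Rojas, 2012; Galvao, Gu, and Volgushev, 2020; Chiang and Wu, 2026), and its covariance contains the long-run variance of the quantile score.

For least squares, the wild bootstrap of Wu (1986) adapts easily to dependence: all residuals in a cluster or block are multiplied by the same random sign (Cameron, Gelbach, and Miller, 2008; see also Shao, 2011). Feng, He, and Hu (2011) gave a wild bootstrap for QR with independent data, and Hagemann (2017, Section 1) remarked that it was likely to generalize to clusters. Lamarche and Parker (2023) link its weights through a parametric copula. Galvao, Lamarche, and Parker (2025), henceforth GLP, avoid a parametric model with their partitioned wild bootstrap (PWB), which multiplies the absolute residuals in each cell of a partition by a common weight. Other methods for dependent QR do not generate errors at all. They resample or reweight whole observations (Fitzenberger, 1998; Galvao, Parker, and Xiao, 2024) or perturb the gradient (Hagemann, 2017).

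The PWB discards the signs of the residuals, although the quantile score depends on the errors only through their signs. This raises the question studied here. If the partition could be chosen from the residuals, or if the residuals could be turned into bootstrap errors by an arbitrary rule, how much of the serial dependence could be reproduced?

We show that the answer is governed by the odds
\[
\kappa=\frac{\min(\tau,1-\tau)}{\max(\tau,1-\tau)}.
\]
A rule that fully resamples the signs can guarantee at most the share $\kappa$ of the covariance due to dependence. This is one third at the quartiles and one ninth at the outer deciles. A rule that resamples only part of the signs can guarantee at most $(1+\kappa)/2$. Both bounds are sharp, and both equal one only at the median. For partition schemes the share is zero at every quantile, which gives a counterexample to Theorem 1 of GLP.

The earlier negative results that we know concern specified resampling schemes; examples are P\"otscher and Preinerstorfer (2020) and Hounyo and Hwang (2026). Our bounds allow the rule to be designed with knowledge of the data generating process. They place no condition on the magnitudes of the bootstrap errors, and they do not assume that the bootstrap estimator has a Bahadur representation.

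Section \ref{sec:model} describes the model. Section \ref{sec:bound} states the bounds, and Section \ref{sec:mirror} constructs a bootstrap that attains them. Section \ref{sec:num} translates the results into coverage probabilities, and Section \ref{sec:end} concludes. Proofs are in the appendix.

\section{The fixed effects quantile regression model}\label{sec:model}

Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$ we observe $x_{it}\in\mathbb R^p$ and
\[
y_{it}=x_{it}'\beta_0+\alpha_{i0}+u_{it},\qquad \P(u_{it}<0\mid x_{it})=\tau .
\]
Let $\psi(u)=\tau-I(u<0)$ and $\rho(u)=u\psi(u)$. The FE-QR estimator $\hat\theta=(\hat\beta,\hat\alpha)$ minimizes $\sum_{i,t}\rho(y_{it}-x_{it}'\beta-\alpha_i)$. If there are several minimizers we take the lexicographically smallest. The residuals are $\hat u_{it}$. We write
\[
n=NT,\qquad v=\tau(1-\tau),\qquad \tau_*=\min(\tau,1-\tau),\qquad k_0=\lceil\tau T\rceil .
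\]
All limits are taken as $N,T\to\infty$ with $N(\log T)^4/T\to0$.

Let $f_i(\cdot\mid x)$ be the conditional density of $u_{it}$, and put
$\tilde x_{it}=x_{it}-\E[f_i(0\mid x_{it})x_{it}]/\E[f_i(0\mid x_{it})]$. We use the assumptions of GLP, with an eigenvalue condition from Galvao, Gu, and Volgushev (2020) added to (A4).

\begin{enumerate}[label=(A\arabic*)]
\item Units are independent. Each is strictly stationary, with $\beta$-mixing coefficients that decay geometrically, uniformly in $i$.
\item The density of $(u_{it},u_{i,t+k})$ given $(x_{it},x_{i,t+k})$ is bounded uniformly in $i$ and $k\ge1$.
\item Uniformly in $i$ and $x$, the density $f_i(\cdot\mid x)$ and its derivative are bounded, and $f_i(\cdot\mid x)$ is bounded away from zero near the origin.
\item The regressors are uniformly bounded, and the eigenvalues of $\Var(x_{it})$ are bounded away from zero.
\item The parameters $(\beta_0,\alpha_{i0})$ lie in a compact set, and the following limits exist and are nonsingular:
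\begin{gather*}
D=\lim\frac1N\sum_i\E[f_i(0\mid x_{it})\tilde x_{it}\tilde x_{it}'],\qquad
V^0=\lim\frac vN\sum_i\E[\tilde x_{it}\tilde x_{it}'],\\
V=\lim\frac1n\sum_i\Var\Big(\sum_t\tilde x_{it}\psi(u_{it})\Big).
\end{gather*}
\item In the positive semidefinite order, $V\ge V^0$, and for all $k\ge1$,
\[
\E[I(u_{it}<0,u_{i,t+k}<0)\tilde x_{it}\tilde x_{i,t+k}']\le\tau\E[\tilde x_{it}\tilde x_{i,t+k}'].
\]
\end{enumerate}

\begin{lemma}[Galvao, Gu, and Volgushev, 2020; GLP, Lemma 1]\label{lem:clt}
Under (A1)--(A5), $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma=D^{-1}VD^{-1}$.
\end{lemma}

Independent observations would give $\Sigma^0=D^{-1}V^0D^{-1}$. Thus $\Sigma-\Sigma^0$ is the part of the covariance that is due to serial dependence.

\section{Limits of residual bootstraps}\label{sec:bound}

\subsection{Definition}

\begin{definition}\label{def:rb}
A \emph{residual bootstrap} generates a real array $u^*=(u^*_{it})$ as a measurable function of $(\hat u,\hat\theta)$ and of independent random numbers. It sets $y^*_{it}=x_{it}'\hat\beta+\hat\alpha_i+u^*_{it}$ and computes any FE-QR estimate $\beta^*$ from $(y^*,x)$. We write $b^*=\beta^*-\hat\beta$, and $\P^*$ for probability given the sample.
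\end{definition}

The definition includes wild bootstraps with arbitrarily dependent weights, block resampling of residuals, and simulation from any time series model fitted to the residuals.

We classify these rules by how many signs they resample. For an array $r$, rank the entries within each unit, breaking ties by date, and define the \emph{rank signs}
\[
s_{it}(r)=\tau-I(\text{the rank of $r_{it}$ is at most }k_0).
\]
Let $d_n$ be the share of the $n$ positions at which two independent bootstrap draws have different rank signs. Consider three conditions, in increasing order of strength.

\begin{enumerate}[label=(R\arabic*)]
\item $\P(d_n\ge\delta)\to1$, for a constant $\delta>0$ that does not depend on the data generating process.
\item $d_n\xrightarrow{p}2\tau(1-\tau)$.
\item The dates of each unit are partitioned into cells of size at most $l_T=o(T)$, and $u^*_{it}=w_{ij}|\hat u_{it}|$ in cell $j$. The cells may be arbitrary sets, and may be random and depend on the residuals. Given the data and the cells, the weights are i.i.d.\ and nonzero, with $\P(w_{ij}<0)=\tau$.
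\end{enumerate}

Condition (R2) is what we mean by full resampling. Two independent errors that are each negative with probability $\tau$ differ in sign with probability $2\tau(1-\tau)$. Condition (R3) contains the PWB with any cell length $l=o(T)$.

\subsection{Bootstrap inconsistency}

Set
\[
c_1=\frac{1+\kappa}{2},\qquad c_2=\kappa,\qquad c_3=0 .
\]
For a vector $Z\sim\mathcal N(0,\sigma^2\diag(R,1))$, we have
\[
\P(|Z_1|>|Z_2|)=G(R):=\frac2\pi\arctan\sqrt R .
\]
The main result says that the bootstrap understates this probability.

\begin{theorem}\label{thm:bound}
Fix $\tau\in(0,1)$, $R>1$, $\delta>0$ and $\epsilon>0$. There is a process with $p=2$ that satisfies (A1)--(A6) and has the following properties.
\begin{enumerate}[(a)]
\item The errors are i.i.d., and each error is independent of the whole array of regressors.
\item $\Sigma^0=\sigma^2I$ and $\Sigma=\sigma^2\diag(R,1)$ for some $\sigma>0$.
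\item For $k=1,2,3$, every residual bootstrap that satisfies (R$k$), with the given $\delta$ if $k=1$, obeys
\[
\liminf\ \P\Big\{\P^*(|b_1^*|>|b_2^*|)\le G\big(1+(c_k+\epsilon)(R-1)\big)\Big\}>0 .
\]
\end{enumerate}
\end{theorem}

A consistent bootstrap would have $\P^*(|b_1^*|>|b_2^*|)\xrightarrow{p}G(R)$, so consistency fails whenever $c_k+\epsilon<1$. The event is scale invariant, so no scalar correction of $b^*$ helps, even one computed from the whole sample.

The intuition is as follows. Suppose that the first regressor moves, over a spell of dates, with a random multiple of the score vector $(\psi(u_{it}))_t$. To reproduce the resulting variance, the bootstrap signs must fluctuate along that vector, whose entries are $\tau$ and $\tau-1$. But two sign vectors differ by a vector with entries in $\{-1,0,1\}$. In a spell with errors of both signs, these vectors can be parallel only if $\tau=1/2$.

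\begin{rem}
The case $k=3$ contradicts Theorem 1 of GLP at every $\tau$. It applies to each fixed cell length, and hence to any selector that converges in probability to a constant, as theirs is asserted to do. Their proof treats the bootstrap score variance at the selected length as equal to $V$, but one integer cannot in general match a matrix. This is compatible with their favorable simulations, in which there is a single persistent regressor and only one number has to be approximated.
\end{rem}

\begin{rem}
The process in Theorem \ref{thm:bound} consists of independent spells of bounded length. The proof is unchanged if $N=1$ and the rule is told where the spells begin. The theorem therefore also applies to clustered QR with a single intercept. Away from the median, it rules out the extension anticipated by Hagemann (2017) within Definition \ref{def:rb} and (R1).
\end{rem}

\section{Mirror wild bootstrap}\label{sec:mirror}

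\subsection{Definition and implementation}

The \emph{mirror image} of $u$ is the point on the other side of zero with the same loss:
\[
\bar u=-\frac{\tau}{1-\tau}\,u\quad(u\ge0),\qquad \bar u=-\frac{1-\tau}{\tau}\,u\quad(u<0).
\]
Choose a cell length $l$ and an intensity $\varrho\in(0,1]$. The default is $\varrho=1$.

\begin{enumerate}[leftmargin=1.8cm,label=Step \arabic*.]
\item Cut the dates of each unit into consecutive cells of length $l$, the last possibly shorter.
\item Select each cell independently with probability $\varrho/(1+\kappa)$.
\item In the selected cells, replace each nonzero residual $u$ by $\bar u$, independently with probability $\min(1,|\bar u|/|u|)$. Leave all other residuals unchanged.
\item Divide the resulting array by $\sqrt{\varrho(2-\varrho)}$ to obtain $u^*$, and compute $\beta^*$.
\end{enumerate}

Step 3 is a Metropolis step with a deterministic proposal (Tierney, 1998). It preserves Lebesgue measure, and so it preserves the error density at zero. For $\tau=1/2$ and $\varrho=1$, the procedure is the usual block wild bootstrap with random signs.

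\subsection{Limit distribution}

\begin{theorem}\label{thm:mirror}
Assume (A1)--(A5), $l\le T^{1/4}$ and $Nl^2(\log T)^2/T\to0$. If $l\to\infty$, the conditional law of $\sqrt n\,b^*$ under the mirror wild bootstrap converges weakly, in probability, to
\[
\mathcal N\big(0,\ \Sigma^0+\lambda(\Sigma-\Sigma^0)\big),\qquad \lambda=\frac{1+\kappa-\varrho}{2-\varrho}.
\]
If $l=1$, the limit is $\mathcal N(0,\Sigma^0)$. In both cases $d_n\xrightarrow{p}2v\varrho(2-\varrho)$.
\end{theorem}

The length $l=\lceil\log T\rceil$ is always admissible. Say that a bootstrap \emph{guarantees the share} $\lambda\in[0,1]$ if, under every process satisfying (A1)--(A6), the conditional law of $\sqrt n\,b^*$ converges in probability to some $\mathcal N(0,\Sigma^*)$ with
\[
\Sigma^0+\lambda(\Sigma-\Sigma^0)\le\Sigma^*\le\Sigma .
\]
The upper bound excludes mere inflation of the errors.

\begin{corollary}\label{cor}
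\begin{enumerate}[(a)]
\item A residual bootstrap that satisfies (R1) and is consistent under (A1)--(A6) exists if and only if $\tau=1/2$.
\item Under (R1), the supremum of the shares that can be guaranteed is $(1+\kappa)/2$. Under (R2), the largest share is $\kappa$. Under (R3), no positive share can be guaranteed.
\end{enumerate}
\end{corollary}

\begin{rem}
Since the share is known, the loss can be undone by combining two bootstrap distributions. Run the procedure with $\varrho=1$, once with $l=1$ and once with $l\to\infty$. For a given coefficient, let $se_1$ and $se_l$ be the two bootstrap interquartile ranges divided by that of $\mathcal N(0,1)$. By Theorem \ref{thm:mirror},
\[
se^2=se_1^2+\kappa^{-1}(se_l^2-se_1^2)
\]
gives a consistent standard error at every quantile. It needs neither a density estimate nor (A6).
\end{rem}

\section{Numerical illustration}\label{sec:num}

Suppose that dependence multiplies the variance of a coefficient by $R$, and that the bootstrap reproduces the share $\lambda$ of the increase. A nominal 90\% percentile interval then has limiting coverage $2\Phi\big(1.645\sqrt{\{1+\lambda(R-1)\}/R}\big)-1$. The table evaluates this formula at the bounds of Corollary \ref{cor}. No simulation is involved.

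\begin{center}
\begin{tabular}{lcccc}\hline
Class & $\lambda$ & $R=2$ & $R=5$ & $R=10$\\\hline
(R2), $\tau=0.5$ & $1$ & 0.90 & 0.90 & 0.90\\
(R2), $\tau=0.25$ or $0.75$ & $1/3$ & 0.82 & 0.74 & 0.70\\
(R2), $\tau=0.1$ or $0.9$ & $1/9$ & 0.78 & 0.62 & 0.54\\
(R3), any $\tau$ & $0$ & 0.76 & 0.54 & 0.40\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:end}

Away from the median, errors built from the residuals alone cannot carry all of the serial dependence of the quantile score. The share that they can carry is an explicit function of $\tau$, and the mirror wild bootstrap delivers it. Our bounds do not cover rules that use the regressors to build the errors, rules that resample a vanishing share of the signs, or statistics studentized by a consistent covariance estimator. The finite sample behavior of the corrected standard error also remains to be studied.

\appendix
\section{Proof of the main results}

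We write ``whp'' for ``with probability tending to one''. Constants $C$ may depend on the process, but not on $N$, $T$ or the small parameter $\eta$ below. Note that $N\log n=o(\sqrt n)$. Besides standard inequalities, we use three tools.

\begin{enumerate}[label=(T\arabic*)]
\item If $\Pi$ is a uniform permutation of $J$ elements and the numbers $c_{jk}$ are bounded, then $\sum_jc_{j\Pi(j)}$, with variance $\varsigma^2$, is within $CJ/\varsigma^3$ of a normal law in Kolmogorov distance (Bolthausen, 1984).
\item The entries $Y_j$ of a uniformly permuted vector satisfy $\E\prod g_j(Y_j)\le\prod\E g_j(Y_j)$ when the $g_j$ are nonnegative and all increasing or all decreasing (Joag-Dev and Proschan, 1983).
\item Blocks of a process that are separated by $q$ dates can be coupled with independent copies, each of which differs from its original with probability at most the mixing coefficient $\beta(q)$ (Berbee, 1979).
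\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
\emph{Step 1: the process.} Fix a large integer $m$. Units are i.i.d., $\beta_0=0$ and $\alpha_{i0}=0$. We drop the index $i$ in this step.

A stationary renewal process cuts the dates into \emph{spells}, whose lengths $L$ are uniform on $\{m-1,m\}$. Independently, draw i.i.d.\ \emph{labels} $\chi_t$, equal to $\tau-1$ with probability $\tau$ and to $\tau$ otherwise. Let $u_t=\mu(\chi_t)+\varepsilon_t$, with independent standard normal $\varepsilon_t$. The two values of $\mu$ are chosen so that
\[
\P(\chi_t<0,u_t>0)=\P(\chi_t>0,u_t<0)=1/m .
\]
Then $\P(u_t<0)=\tau$ and $\E[\chi_t\psi(u_t)]=v_m:=v-1/m$. Put
\[
\bar m=\frac{\E[L(L-1)]}{\E L},\qquad \omega_0=\frac{(R-1)v}{2\bar m v_m^2},\qquad \omega_1=m^{-1/2}.
\]
Each spell carries three independent uniform signs $\zeta_0,\zeta_1,\zeta_2$. Given all these variables, the $x_t$ are independent with values in $\{\pm e_1,\pm e_2\}$, and
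\[
\P(x_t=\pm e_k)=\tfrac14\pm\tfrac12\nu_{kt},\qquad
\nu_{1t}=\sqrt{\omega_1}\,\zeta_1+\sqrt{\omega_0}\,\zeta_0\chi_t,\qquad
\nu_{2t}=\sqrt{\omega_1}\,\zeta_2 .
\]
These probabilities are positive for large $m$.

Let $X_j$ be the $L\times2$ regressor array of spell $j$, and $\chi^j$ its label vector. Given the spells, labels and errors, the $X_j$ are independent, and the law of $X_j$ depends only on $\chi^j$. Each row is uniform on the four points. The two columns are uncorrelated, with covariance matrices
\begin{equation}\label{eq:Omega}
\Omega_2=(\tfrac12-\omega_1)I+\omega_1\one\one',\qquad
\Omega_1=\Omega_2+\omega_0\{\chi^j\chi^{j\prime}-\diag(\chi^j\chi^{j\prime})\}.
\end{equation}

Given the spells and their signs, the pairs $(x_t,u_t)$ are independent. The law of $x_t$ alone does not involve $\zeta_0$, because $\E\chi_t=0$. Averaging the law of a single pair over $\zeta_0$ makes its two components independent. This proves (a).

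The observations are conditionally independent outputs of a finite, irreducible, aperiodic Markov chain, which records the time left in the spell and the three signs. This gives (A1). The relevant conditional densities are finite normal location mixtures, so (A2) and (A3) hold. Let $f$ be the density of $u_t$. Then $\tilde x_t=x_t$, $D=f(0)I/2$ and $V^0=vI/2$. By \eqref{eq:Omega},
\[
V=V^0+\diag(\bar m\omega_0v_m^2,0)=\tfrac v2\diag(R,1).
\]
This gives (A4), (A5), (b) and the first part of (A6). For two dates in different spells, both sides of the second inequality in (A6) vanish. For two dates in one spell it reads
$\diag(\omega_1\tau^2+\omega_0v_m^2,\ \omega_1\tau^2)\le\tau\omega_1I$. This holds for large $m$, since $\omega_0=O(1/m)$.

\medskip\noindent\emph{Step 2: conditioning.} The design, including the unit dummies, has full rank whp, and we work on this event. Then $\hat\theta$ is a vertex solution, and almost surely exactly $N+2$ residuals vanish. Call a spell \emph{pinned} if it contains a zero residual or is the first or last spell of its unit. There are $O(N)$ pinned spells. Divide the other spells into \emph{strata} $H$ according to their length, their label vector and their vector of residual signs. The number of strata is bounded.

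Let $\mathcal G$ be generated by the spells, the labels, $\hat\theta$, $\hat u$, the arrays $X_j$ of the pinned spells, and the unordered list of the arrays in each stratum. Let $\Q$ be the law that assigns these arrays to the spells of each stratum by independent uniform permutations. By Definition \ref{def:rb}, $u^*$ and $x$ are independent given $\mathcal G$.

Let $A_i$ be the $k_0$-th order statistic of the errors of unit $i$. Since $\hat\alpha_i$ is the same order statistic of $u_{it}-x_{it}'\hat\beta$,
\begin{equation}\label{eq:alpha}
|\hat\alpha_i-A_i|\le\|\hat\beta\| .
\end{equation}
Hoeffding's inequality and Lemma \ref{lem:clt} give $\max_i|\hat\alpha_i|+\|\hat\beta\|=o_p(1)$. Hence residual signs and error signs differ in only $o_p(n)$ spells.

Put $\hat\varepsilon_{it}=\hat u_{it}+\hat\alpha_i-\mu(\chi_{it})$. Let $M_j$ be the set of dates in spell $j$ with the rarer label, which is $\tau-1$ if $\tau\le1/2$ and $\tau$ otherwise. By the law of large numbers, the following $\mathcal G$-measurable statements hold whp, and we assume them from now on:
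\begin{itemize}
\item each stratum has at least $n/C$ spells;
\item the empirical law of the arrays in each stratum is within $o(1)$ of the law of $X_j$ given its labels;
\item $\sum\hat\varepsilon_{it}^2\le4n$ and $\iota:=n^{-1}\sum_j\big||M_j|-\tau_*m\big|\le m^{-1/2}$.
\end{itemize}
Here and below, sums over $j$ omit the pinned spells. For small $\eta>0$ define
\[
\mathcal A_\eta=\Big\{\sqrt n\|\hat\beta\|\le\eta,\quad \max_H\Big\|\sum_{j\in H}X_j\Big\|\le\eta\sqrt n\Big\}\in\mathcal G .
\]
Lemma \ref{lem:law} shows that on $\mathcal A_\eta$ the law of $x$ given $\mathcal G$ is within $C\eta$ of $\Q$ in total variation. Lemma \ref{lem:ball} shows that $\liminf\P(\mathcal A_\eta)>0$.

\medskip\noindent\emph{Step 3: the bootstrap score.} For an array $r$, put $S(r)=\sum_{i,t}x_{it}s_{it}(r)$. Let $s_j^*$ be the vector of rank signs of $u^*$ in spell $j$. Let $\bar s_H$ be its average over stratum $H$, and put $\Delta_j=s_j^*-\bar s_H$ for $j\in H$. Then
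\[
S(u^*)=\sum_H\Big(\sum_{j\in H}X_j\Big)'\bar s_H+\sum_jX_j'\Delta_j+O(N).
\]
On $\mathcal A_\eta$ the first term has norm at most $C\eta\sqrt n$. Fix $u^*$. Under $\Q$, the second term divided by $\sqrt n$ has mean zero and covariance $\diag(\sigma_1^2,\sigma_2^2)+o(1)$, where $\sigma_k^2=n^{-1}\sum_j\Delta_j'\Omega_k\Delta_j$. It is asymptotically normal, uniformly in $u^*$. To see this, take a linear combination and pass to a subsequence along which the variance of each stratum converges. A stratum with limit zero is negligible, and (T1) applies to the others.

Define
\[
a_n=\frac1n\sum_j\|\Delta_j\|^2,\qquad
p_n=\frac1{nm}\sum_j(\one'\Delta_j)^2,\qquad
q_n=\frac1{nm}\sum_j(\one_{M_j}'\Delta_j)^2 .
\]
We may assume $\delta\le v$. With $\gamma=m^{-1/4}$, Lemma \ref{lem:signs} shows that under (R$k$), whp,
\begin{equation}\label{eq:lattice}
a_n\ge\delta/5,\qquad (1-\gamma)q_n\le c_kv\,a_n+p_n/\gamma+2m^{-1/2}.
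\end{equation}
The vector $\chi^j$ equals $\tau\one-\one_{M_j}$ or $(\tau-1)\one+\one_{M_j}$. Hence \eqref{eq:Omega} gives
\[
\sigma_2^2=(\tfrac12-m^{-1/2})a_n+m^{1/2}p_n,\qquad
\sigma_1^2-\sigma_2^2\le m\omega_0\Big(\frac{q_n}{1-\gamma}+\frac{p_n}{\gamma}\Big).
\]
Together with \eqref{eq:lattice}, this yields
\[
\frac{\sigma_1^2}{\sigma_2^2}-1\le\frac{m\omega_0}{(1-\gamma)^2}
\Big\{\frac{c_kv+10m^{-1/2}/\delta}{1/2-m^{-1/2}}+2m^{-1/4}\Big\}.
\]
As $m\to\infty$ we have $m\omega_0\to(R-1)/(2v)$, so the right side tends to $c_k(R-1)$. Fix $m$ so that it is at most $(c_k+\epsilon/2)(R-1)$ for $k=1,2,3$. This choice does not depend on the bootstrap.

\medskip\noindent\emph{Step 4: from the score to the estimator.} By equivariance, $b^*$ is an FE-QR slope for the response $u^*$. By Lemmas \ref{lem:dir} and \ref{lem:bal}, outside an event of $\Q$-probability $o(1)$,
\[
|b_1^*|>|b_2^*|\quad\Longrightarrow\quad |S_2(u^*)|\le(1+C\eta)|S_1(u^*)|+C\eta\sqrt n .
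\]
The variances in Step 3 are bounded, and $\sigma_2$ is bounded away from zero. Since $\liminf\P(\mathcal A_\eta)>0$, events that hold whp also hold whp given $\mathcal A_\eta$. Steps 2 and 3 therefore give
\[
\limsup\ \E\big[\P^*(|b_1^*|>|b_2^*|)\ \big|\ \mathcal A_\eta\big]\le G\big(1+(c_k+\epsilon/2)(R-1)\big)+C\eta .
\]
For small $\eta$ this is strictly below $G(1+(c_k+\epsilon)(R-1))$. Markov's inequality, conditional on $\mathcal A_\eta$, proves (c).
\end{proof}

The first supporting lemma is deterministic. It takes the place of a Bahadur representation, and uses the dual variables known as regression rank scores (Gutenbrunner and Jure\v ckov\'a, 1992). For an array $r$ and $g\in\{\pm e_1,\pm e_2\}$, let $F_{ig}(k)$ count the dates of unit $i$ that have $x_{it}=g$ and rank at most $k$. Call $(x,r)$ \emph{$\eta$-balanced} if, for all integers $k_{ig}\in[0,T]$,
\[
\mathcal E:=\sum_{i,g}\Big|F_{ig}(k_{ig})-F_{ig}(k_0)-\frac{k_{ig}-k_0}{4}\Big|
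\le\eta\Big(\sum_{i,g}|k_{ig}-k_0|+\sqrt n\Big).
\]

\begin{lem}\label{lem:dir}
Let $(x,r)$ be $\eta$-balanced, with $\eta\le1/40$ and $N\le\eta\sqrt n$. Let $(b,a)$ be any FE-QR solution for the response $r$, with $|b_1|>|b_2|$. Then, with $S=S(r)$,
\[
|S_2|\le|S_1|+C\eta(|S_1|+\sqrt n),\qquad
\#\{(i,t):|r_{it}-a_i|<|b_1|\}\le C(|S_1|+\eta\sqrt n).
\]
The same holds with the two coordinates exchanged.
\end{lem}

\begin{proof}
By optimality there are $o_{it}\in[0,1]$, equal to one at negative residuals and zero at positive residuals, such that $\sum_to_{it}=\tau T$ and $\sum_{i,t}x_{it}(\tau-o_{it})=0$. Choose $k_{ig}$ between $\#\{t:r_{it}<a_i+g'b\}$ and $\#\{t:r_{it}\le a_i+g'b\}$ so that $F_{ig}(k_{ig})$ is within one of $\sum_{t:x_{it}=g}o_{it}$. Let $\mathcal E_i$ be the contribution of unit $i$ to $\mathcal E$. The two optimality equations give
\begin{equation}\label{eq:kkt}
\Big|\frac14\sum_gk_{ig}-k_0\Big|\le\mathcal E_i+5,\qquad
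\Big|S_h-\frac14\sum_i(k_{i,e_h}-k_{i,-e_h})\Big|\le\mathcal E+2N\quad(h=1,2).
\end{equation}
Since $|b_1|>|b_2|$, both $k_{i,\pm e_2}$ lie between $k_{i,-e_1}$ and $k_{i,e_1}$. Moreover, every nonzero difference $k_{i,e_1}-k_{i,-e_1}$ has the sign of $b_1$. With $K=\sum_i|k_{i,e_1}-k_{i,-e_1}|$, \eqref{eq:kkt} implies
\begin{gather*}
K\le4|S_1|+4\mathcal E+8N,\qquad |S_2|\le K/4+\mathcal E+2N,\\
\sum_{i,g}|k_{ig}-k_0|\le4K+4\mathcal E+20N\le16|S_1|+20\mathcal E+52N .
\end{gather*}
Balance now gives $\mathcal E\le C\eta(|S_1|+\sqrt n)$, and the first claim follows. The count in the second claim is at most $K$.
\end{proof}

\begin{lem}\label{lem:bal}
Let $x$ have either the law $\Q$ or its law given the spells, labels and errors. Let $p_{itg}$ be the probability that $x_{it}=g$. For all real $c_{itg}$,
\begin{equation}\label{eq:subg}
\E\exp\sum_{i,t,g}c_{itg}\{I(x_{it}=g)-p_{itg}\}\le\exp\Big(C\sum_{i,t,g}c_{itg}^2\Big).
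\end{equation}
For fixed $\eta>0$, the pair $(x,r)$ is $\eta$-balanced with probability $1-o(1)$, uniformly over fixed arrays $r$.
\end{lem}

\begin{proof}
Under the second law the spells are independent and of bounded length, so Hoeffding's lemma gives \eqref{eq:subg}. Under $\Q$, split the sum by stratum, position in the spell, value of $g$ and sign of the coefficient. There are boundedly many parts. Apply H\"older's inequality, and then (T2) and Hoeffding's lemma to each part.

By \eqref{eq:subg} and a union bound, whp every $F_{ig}(k)-F_{ig}(k_0)$ differs from its mean by at most
\[
C\sqrt{|k-k_0|\log n}\le\tfrac\eta2|k-k_0|+C\eta^{-1}\log n .
\]
For large $n$ we have $|p_{itg}-1/4|\le\eta/2$, except at the $O(N)$ pinned dates. Summing over $i$ and $g$ proves balance, because $N\log n=o(\sqrt n)$.
\end{proof}

\begin{lem}\label{lem:law}
On $\mathcal A_\eta$, with $\eta\le1$, the law of $x$ given $\mathcal G$ is within $C\eta$ of $\Q$ in total variation.
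\end{lem}

\begin{proof}
Let $Z$ be the full design matrix, with rows $Z_{it}'$. Fix the set $O$ of zero residuals, and let $Z_O$ be the corresponding square submatrix. The change of variables $u=Z\hat\theta+\hat u$, with $\hat u_O=0$, has Jacobian $|\det Z_O|$. The estimator is equivariant. Hence, given the spells and labels, the density of $(x,O,\hat\theta,\hat u_{O^c})$ is proportional to
\[
\P(x\mid\text{spells, labels})\ |\det Z_O|\ I\{\hat\theta(x,\hat u)=0\}\
\exp\Big\{-\frac12\sum_{i,t}(\hat\varepsilon_{it}+x_{it}'\hat\beta)^2\Big\},
\]
where $\hat\theta(x,\hat u)$ is the estimator for the response $\hat u$.

The first two factors are invariant under permutations of the arrays within strata. So is the third. Indeed, near $\theta=0$ the objective for the response $\hat u$ equals a constant plus
\[
-\theta'\sum_{O^c}Z_{it}\psi(\hat u_{it})+\sum_O\rho(-Z_{it}'\theta).
\]
This function is invariant. By convexity, it determines whether zero is the lexicographically smallest minimizer.

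The sum $\sum(x_{it}'\hat\beta)^2$ is invariant too. The conditional law of $x$ therefore has a $\Q$-density proportional to $e^Y$, where $Y$ is $-\sum\hat\varepsilon_{it}x_{it}'\hat\beta$ minus its $\Q$-mean. By Jensen's inequality $\E_\Q e^Y\ge1$, and by \eqref{eq:subg}, $\E_\Q e^{2Y}\le e^{C\eta^2}$. The density thus has variance at most $C\eta^2$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:ball}
For every $\eta>0$, $\liminf\P(\mathcal A_\eta)>0$.
\end{lem}

\begin{proof}
Group all spells, other than the first and last of each unit, by their length, their labels and the rank signs $s(u)$ of the true errors. Let $U$ collect the sums of $X_j$ over these groups. Given the spells, labels and errors, $U$ is a sum of independent, bounded, centered vectors of fixed dimension. Every subsequential conditional limit of $U/\sqrt n$ is thus a centered normal law with uniformly bounded covariance. It follows that $\liminf\P(\|U\|\le\eta'\sqrt n)>0$ for each $\eta'>0$. Take $\eta'$ small and work on this event. Since $S(u)$ is a fixed linear function of $U$ plus $O(N)$, we have $\|S(u)\|\le C\eta'\sqrt n$.

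The errors are i.i.d. Chernoff bounds on a grid of mesh $1/T$ show that, whp, for all $i$ and all intervals $J\subset[-1,1]$,
\begin{equation}\label{eq:count}
T|J|/C-C\log n\le\#\{t:u_{it}\in J\}\le CT|J|+C\log n .
\end{equation}
Also $|\hat\beta_1|\ne|\hat\beta_2|$ almost surely, because $\hat\theta=Z_O^{-1}u_O$ for one of finitely many sets $O$. Apply Lemmas \ref{lem:dir} and \ref{lem:bal} with $r=u$ and $\eta'$ in place of $\eta$. With the lower bound in \eqref{eq:count}, they give $\sqrt n\|\hat\beta\|\le C\eta'$ outside an event of probability $o(1)$.

If $|u_{it}-A_i|>2\|\hat\beta\|$, then \eqref{eq:alpha} shows that $\hat u_{it}\ne0$ and $\psi(\hat u_{it})=s_{it}(u)$. By the upper bound in \eqref{eq:count}, at most $C\eta'\sqrt n$ dates fail this condition. The groups and the strata therefore differ in at most $C\eta'\sqrt n$ spells, and every stratum sum has norm at most $C\eta'\sqrt n$. Choose $\eta'\le\eta/C$.
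\end{proof}

\begin{lem}\label{lem:signs}
Under (R$k$), with $\delta\le v$, the inequalities \eqref{eq:lattice} hold whp.
\end{lem}

\begin{proof}
\emph{Case (R1).} For each stratum and position in the spell, replace the rank signs by their majority value. This changes at most $2na_n$ entries, since $\min(z,1-z)\le2z(1-z)$ on $[0,1]$. The table of majority values has a bounded number $J$ of possible outcomes. Two draws that have the same table and $a_n<\delta/5$ satisfy $d_n\le4\delta/5+o(1)$. Given the data, spells and labels, this happens with probability at least $J^{-1}$ times the square of the conditional probability that $a_n<\delta/5$. So (R1) implies $a_n\ge\delta/5$ whp.

Next let $d\in\{-1,0,1\}^L$, let $M$ be a set of positions, and put $y=|\one_M'd|\le|M|$. Then $\|d\|^2=\|d\|_1\ge2y-|\one'd|$, and therefore
\[
y^2\le\tfrac12|M|\,\|d\|^2+\tfrac12y|\one'd|\le\tfrac12|M|\,\|d\|^2+\gamma y^2+(\one'd)^2/\gamma .
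\]
Apply this to $d=s_j^*-s_{j'}^*$, sum over $j,j'\in H$, and divide by $2|H|$. This replaces $d$ by $\Delta_j$ in each quadratic form, with a sum over $j\in H$. Since $\|\Delta_j\|^2\le m$, summing over strata gives
\[
(1-\gamma)q_n\le\tfrac12\tau_*a_n+\tfrac12\iota+p_n/\gamma .
\]
This is the claim, because $c_1v=\tau_*/2$.

\emph{Case (R2).} The rank signs $s^*,s^{**}$ of two draws satisfy
\[
n^{-1}s^{*\prime}s^{**}=v-d_n/2+O(1/T)=o_p(1).
\]
The matrix $\Gamma=\E^*[s^*s^{*\prime}]/n$ has squared Frobenius norm $\E^*(n^{-1}s^{*\prime}s^{**})^2=o_p(1)$. For any $\mathcal G$-measurable $c$ with $\|c\|^2\le n$, it follows that $\E[(c's^*/n)^2\mid\mathcal G]\le\|\Gamma\|=o_p(1)$. In particular $\bar s_H=o_p(1)$.

A rank sign satisfies $s^2=v+(2\tau-1)s$. Each coordinate of $\Delta_j$ thus has mean square $v+o_p(1)$ over each stratum, and $a_n\xrightarrow{p}v$. By Minkowski's inequality,
\[
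q_n\le\frac{v+o_p(1)}{nm}\sum_j|M_j|^2\le v(\tau_*^2+\iota)+o_p(1).
\]
Here we used $|M_j|^2\le\tau_*m|M_j|+m\big||M_j|-\tau_*m\big|$ and $n^{-1}\sum_j|M_j|\xrightarrow{p}\tau_*$. The claim follows from $c_2v=\tau_*^2$.

\emph{Case (R3).} Let $s^\circ_{it}=\tau-I(w<0)$, where $w$ is the weight of the cell containing $(i,t)$. Condition on everything except the weights. The $s^\circ_{it}$ are centered and have nonnegative covariances, and $\E|\sum_ts^\circ_{it}|\le\sqrt{Tl_T}$.

In each unit, the set of negative bootstrap errors and the set of the $k_0$ lowest ranks are nested. Only $N+2$ residuals vanish. So $s^*$ and $s^\circ$ differ in $o_p(n)$ entries. The inner product of two independent copies of $s^\circ$ has second moment at most $nl_T$. Hence (R2) holds, which gives $a_n\xrightarrow{p}v$ and $\bar s_H=o_p(1)$.

We may therefore replace $\Delta_j$ by $s_j^\circ$ in $p_n$ and $q_n$ at a cost of $o_p(1)$. Changing one weight changes these statistics by at most $C/n$ times the size of its cell. By the Efron--Stein inequality, their variances are $O(l_T/n)$. Finally, nonnegative covariances give $\E(\one_{M_j}'s_j^\circ)^2\le\E(\one's_j^\circ)^2$. Thus $q_n\le p_n+o_p(1)$.
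\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
The treatment of the individual effects in Steps 3 and 4 follows the strategy of Galvao, Gu, and Volgushev (2020): replace the remainders by terms that are independent across units, and bound their means by a leave-out argument. We omit the division by $\sqrt{\varrho(2-\varrho)}$ until the end, since it only rescales $b^*$.

\medskip\noindent\emph{Step 1: the random maps.} Call the negative half-line rare if $\tau\le1/2$, and the positive half-line rare otherwise. In a selected cell, a residual on the rare side is always moved, and one on the other side is moved with probability $\kappa$. Drawing all coins in advance, we can write $u^*_{it}=h_{it}(\hat u_{it})$. The random functions $h_{it}$ are identically distributed, independent of the data, independent across cells, and Lipschitz with constant $1/\kappa$. If $B$ indicates that the cell is selected, then for $u\ne0$,
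\begin{equation}\label{eq:mom}
\begin{aligned}
\E[\psi(h(u))\mid B]&=\{1-(1+\kappa)B\}\psi(u),\\
\Var[\psi(h(u))\mid B]&=B\kappa(1-\kappa)\,I(u\text{ is not on the rare side}).
\end{aligned}
\end{equation}
In particular, $\P(h_{it}(u_{it})<0\mid x_{it})=\tau$.

In a selected cell, a point $c$ receives mass from $\bar c$ with probability $\min(1,|c|/|\bar c|)$ and Jacobian $|\bar c|/|c|$. Their product is the probability of leaving $c$. So the density of $h_{it}(u_{it}-e)$ at $c$, given $x_{it}=x$, is
\begin{equation}\label{eq:dens}
\E f_i(e+h(c)\mid x)=f_i(0\mid x)+O(|e|+|c|),
\end{equation}
and it is uniformly bounded.

\medskip\noindent\emph{Step 2: concentration.} Put $q=l+\lceil C_0\log T\rceil$ with $C_0$ large, $\ell=q\log T$ and $r=\sqrt{\ell/T}$. The assumptions give
\begin{equation}\label{eq:rates}
N\ell=o(\sqrt n),\qquad \ell r\to0 .
\end{equation}
The process $(x_{it},u_{it},h_{it})_t$ has mixing coefficient $\beta(q)\le T^{-6}$. Let $z_{it}=(\tilde x_{it}',1)'$. For $\phi=(\phi_1,\phi_2)\in\mathbb R^{2(p+1)}$ define
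\[
\Lambda_i(\phi)=\sum_tz_{it}I\{h_{it}(u_{it}-z_{it}'\phi_1)<z_{it}'\phi_2\},\qquad
\tilde\Lambda_i=\Lambda_i-\E\Lambda_i .
\]
With probability $1-O(T^{-3})$, for all $i$ and all $\phi,\tilde\phi$ in the unit ball,
\begin{equation}\label{eq:conc}
\|\tilde\Lambda_i(\phi)\|\le C\sqrt{T\ell},\qquad
\|\tilde\Lambda_i(\phi)-\tilde\Lambda_i(\tilde\phi)\|\le C\Big(\sqrt{T\ell\|\phi-\tilde\phi\|}+\ell\Big),
\end{equation}
and equality holds inside the indicator at no more than $C\ell$ dates. The same is true with $h_{it}$ replaced by the identity. Call this the good event.

To prove it, apply (T3) separately to the odd and even blocks of length $q$. For bounded summands with second moment at most $s$, a block sum is $O(q)$ and has variance at most $q^2s$. Bernstein's inequality bounds the centered sum by $C(\sqrt{T\ell s}+\ell)$, simultaneously for polynomially many choices of summand. Use a grid of mesh $1/T$. By the density bound, increments have $s\le C\|\phi-\tilde\phi\|$. Ties, and changes between a point and its nearest grid point $\phi$, occur only when $|h_{it}(u_{it}-z_{it}'\phi_1)-z_{it}'\phi_2|\le C/T$. The indicator of this event has $s\le C/T$, so its sum is at most $C\ell$.

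\medskip\noindent\emph{Step 3: the profiled objective.} In this step and the next, ``quantile'' means the $k_0$-th order statistic. Let $A_i$ be the quantile of $(u_{it})_t$, and $a_i$ the quantile of $(h_{it}(u_{it}-A_i))_t$. By Step 1 and \eqref{eq:conc}, $|A_i|+|a_i|\le Cr$ on the good event.

Write $\hat u_{it}=u_{it}-z_{it}'\hat\phi_i$ with $\hat\phi_i=(\hat\beta-\beta_0,\hat A_i)$. Let $a_i(b)$ be the quantile of $(u^*_{it}-\tilde x_{it}'b)_t$. Fix $K$, and suppose that $\|b\|$ and $\|\hat\beta-\beta_0\|$ are at most $K/\sqrt n$. By Lemma \ref{lem:clt}, the second restriction fails with arbitrarily small probability when $K$ is large. Order statistics are Lipschitz in the supremum norm, so
\[
|\hat A_i-A_i|+|a_i(b)-a_i|=O(n^{-1/2}).
\]

Let $W_i(\phi)$ consist of the first $p$ coordinates of $\Lambda_i(\phi_1,\phi_2)-\Lambda_i(\phi_1,0)$, and put $S^*=\sum_{i,t}\tilde x_{it}\psi(u^*_{it})$. After the intercepts are profiled out, every subgradient of the bootstrap objective at $b$ equals
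\begin{equation}\label{eq:sub}
-S^*+\sum_iW_i\big(\hat\phi_i,(b,a_i(b))\big)+O(N\ell),
\end{equation}
where the last term accounts for ties.

Recall that $\E[f_i(0\mid x_{it})\tilde x_{it}]=0$, and let $D_i=\E[f_i(0\mid x_{it})\tilde x_{it}\tilde x_{it}']$. Integrate \eqref{eq:dens} over $c$ from $0$ to $z_{it}'\phi_2$, with $e=z_{it}'\phi_1$. This shows that the derivative of $\E W_i/T$ in the slope part of $\phi_2$ is $D_i+O(\|\phi\|)$, and that all its other derivatives are $O(\|\phi\|)$. Put $\xi_i=W_i((0,A_i),(0,a_i))$. By \eqref{eq:conc}, the sum in \eqref{eq:sub} is
\[
\sum_i\xi_i+T\sum_iD_ib+O\big(r\sqrt n+N\sqrt{T\ell}\,n^{-1/4}+N\ell\big).
\]
The remainder is $o(\sqrt n)$ by \eqref{eq:rates}.

\medskip\noindent\emph{Step 4: $\sum_i\xi_i=o_p(\sqrt n)$.} The $\xi_i$ are independent and bounded by $CT$. On the good event, $\|\xi_i\|\le C(\sqrt{T\ell r}+\ell)$. Hence $\sum_i\E\|\xi_i\|^2=o(n)$. By \eqref{eq:rates}, it remains to show that $\|\E\xi_i\|\le C\ell$.

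Fix $i$ and $t$. Let $e$ and $c$ be the versions of $A_i$ and $a_i$ computed from the dates $t'$ with $|t'-t|>q$. Deleting at most $2q+1$ points moves a quantile by at most $2q+1$ ranks. On the good event, \eqref{eq:dens} and \eqref{eq:conc} show that every interval of length $C\ell/T$ near zero contains more than $2q+1$ points of each of the two samples. With the Lipschitz property of the maps, this gives $|e-A_i|+|c-a_i|\le C\ell/T$.

Replacing $(A_i,a_i)$ by $(e,c)$ in the $t$-th summand of $\xi_i$ therefore changes it, on the good event, by at most
\[
C\,I\{|h_{it}(u_{it}-e)-c|\le C\ell/T\}+C\,I\{|h_{it}(u_{it}-e)|\le C\ell/T\}.
\]
The joint law of $(x_{it},u_{it},h_{it})$ and $(e,c)$ is within $3\beta(q)$ of the product of its marginals. Under the product law, the last display has mean $O(\ell/T)$. Under the same law, the modified summand has conditional mean $O(e^2+c^2)$ given $(e,c)$, by the derivative bounds in Step 3. It is bounded, and $e^2+c^2\le C\ell/T$ with probability $1-O(T^{-3})$. So each summand of $\xi_i$ has mean $O(\ell/T)$, as required.

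\medskip\noindent\emph{Step 5: the limit.} Zero residuals contribute $O(N\ell)$ to $S^*$. By \eqref{eq:mom} and the optimality of $\hat\theta$, whp,
\[
\E^*S^*=(1-\varrho)\sum_{i,t}\tilde x_{it}\psi(\hat u_{it})+O(N\ell)=O(N\ell).
\]
A residual can vanish, or differ in sign from its error, only if $|u_{it}|\le Cr$. This occurs for a share $O_p(r)$ of the observations. Hence \eqref{eq:mom} also gives
\[
n^{-1}\Var^*(S^*)=\varrho(1+\kappa-\varrho)\hat V+\varrho(1-\kappa)V^0+O_p(lr)+o_p(1),
\]
where
\[
\hat V=\frac1n\sum_{\text{cells}}\Big(\sum_{t\in\text{cell}}\tilde x_{it}\psi(u_{it})\Big)\Big(\sum_{t\in\text{cell}}\tilde x_{it}\psi(u_{it})\Big)'.
\]
For the term in $V^0$ we used the law of large numbers and $\kappa/(1+\kappa)=\tau_*$.

By geometric mixing, the entries of $\hat V$ have variance $O(l^3/n)$, and $\E\hat V=V+O(1/l)+o(1)$. Thus $\hat V\xrightarrow{p}V$ if $l\to\infty$, while $\hat V\xrightarrow{p}V^0$ if $l=1$. Given the data, $S^*$ is a sum of independent cell contributions of size $O(l)=o(\sqrt n)$. Lindeberg's theorem shows that $S^*/\sqrt n$ is conditionally asymptotically normal, with mean zero and the covariance just found.

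By Steps 3 and 4, the subgradients \eqref{eq:sub} equal $nDb-S^*+o_p(\sqrt n)$, uniformly on $\|b\|\le K/\sqrt n$. So, whp, they point outward on any sphere of radius $\eta/\sqrt n$ around $D^{-1}S^*/n$. By convexity,
\[
\sqrt n\,b^*=D^{-1}S^*/\sqrt n+o_p(1).
\]
This holds under the joint law, and so conditionally in probability by Markov's inequality. Dividing the covariance by $\varrho(2-\varrho)$ gives the stated limits.

Finally, \eqref{eq:conc} shows that each unit has $\tau T+O(Tr)$ negative bootstrap errors. So $s(u^*)$ and $\psi(u^*)$ differ in $o_p(n)$ entries. For two independent draws, \eqref{eq:mom} and Chebyshev's inequality give $n^{-1}\sum\psi(u^*_{it})\psi(u^{**}_{it})\xrightarrow{p}(1-\varrho)^2v$. Therefore $d_n\xrightarrow{p}2v\{1-(1-\varrho)^2\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that a bootstrap satisfying (R$k$) guarantees the share $\lambda$. In the process of Theorem \ref{thm:bound}, the two matrix inequalities force $\Sigma^*=\sigma^2\diag(R^*,1)$ with $R^*\ge1+\lambda(R-1)$. Then $\P^*(|b_1^*|>|b_2^*|)\xrightarrow{p}G(R^*)$, so $\lambda\le c_k+\epsilon$ for every $\epsilon>0$.

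Conversely, by Theorem \ref{thm:mirror}, the mirror wild bootstrap with $\varrho=1$ satisfies (R2) and guarantees the share $\kappa$. For each $\varrho>0$ it satisfies (R1), and its share tends to $(1+\kappa)/2$ as $\varrho\downarrow0$. This proves (b). Consistency is the same as guaranteeing the share one, so (a) follows.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berbee, H. C. P. (1979): \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam.

Bolthausen, E. (1984): ``An Estimate of the Remainder in a Combinatorial Central Limit Theorem,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 66, 379--386.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2008): ``Bootstrap-Based Improvements for Inference with Clustered Errors,'' \emph{Review of Economics and Statistics}, 90, 414--427.

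Chiang, H. D., and W. B. Wu (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.

Feng, X., X. He, and J. Hu (2011): ``Wild Bootstrap for Quantile Regression,'' \emph{Biometrika}, 98, 995--999.

Fitzenberger, B. (1998): ``The Moving Blocks Bootstrap and Robust Inference for Linear Least Squares and Quantile Regressions,'' \emph{Journal of Econometrics}, 82, 235--287.

Galvao, A. F., J. Gu, and S. Volgushev (2020): ``On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218, 178--215.

Galvao, A. F., C. Lamarche, and T. Parker (2025): ``Partitioned Wild Bootstrap for Panel Data Quantile Regression,'' arXiv:2507.18494.

Galvao, A. F., T. Parker, and Z. Xiao (2024): ``Bootstrap Inference for Panel Data Quantile Regression,'' \emph{Journal of Business \& Economic Statistics}, 42, 628--639.

Gutenbrunner, C., and J. Jure\v ckov\'a (1992): ``Regression Rank Scores and Regression Quantiles,'' \emph{Annals of Statistics}, 20, 305--330.

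Hagemann, A. (2017): ``Cluster-Robust Bootstrap Inference in Quantile Regression Models,'' \emph{Journal of the American Statistical Association}, 112, 446--456; arXiv:1407.7166.

Hounyo, U., and J. Hwang (2026): ``Bootstrap Inference with a Randomly Assigned Regressor: Covariance Filtering and the Limits of Marginal Resampling,'' arXiv:2610.04217.

Joag-Dev, K., and F. Proschan (1983): ``Negative Association of Random Variables with Applications,'' \emph{Annals of Statistics}, 11, 286--295.

Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012): ``Asymptotics for Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of Econometrics}, 170, 76--91.

Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.

Koenker, R., and G. Bassett (1978): ``Regression Quantiles,'' \emph{Econometrica}, 46, 33--50.

Lamarche, C., and T. Parker (2023): ``Wild Bootstrap Inference for Penalized Quantile Regression for Longitudinal Data,'' \emph{Journal of Econometrics}, 235, 1799--1826.

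P\"otscher, B. M., and D. Preinerstorfer (2020): ``How Reliable Are Bootstrap-Based Heteroskedasticity Robust Tests?'' arXiv:2005.04089.

Shao, X. (2011): ``A Bootstrap-Assisted Spectral Test of White Noise under Unknown Dependence,'' \emph{Journal of Econometrics}, 162, 213--224.

Tierney, L. (1998): ``A Note on Metropolis--Hastings Kernels for General State Spaces,'' \emph{Annals of Applied Probability}, 8, 1--9.

Wu, C. F. J. (1986): ``Jackknife, Bootstrap and Other Resampling Methods in Regression Analysis,'' \emph{Annals of Statistics}, 14, 1261--1295.

\endgroup
\end{document}
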